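# Limits of the Misfit-Gain Inequality: Mixtures of Logistic Heads Copy an Accurate Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression with linear heads, a strong student provably removes the part of its weak teacher's error that is orthogonal to the strong features. Mulgund and Pabbaraju extended the underlying misfit-gain inequality to classification. They train a mixture of $k$ logistic heads and obtain an error term that vanishes as $k$ grows. We show that for accurate teachers the gain vanishes as well, and that no other student can repair the guarantee.

Let the teacher's excess loss $L$ tend to zero along any fixed error pattern. Then every student that recovers a constant fraction of $L$ forces an error term $\Omega(\sqrt L)$, and this order is tight. This holds for any number of classes and any bound on the weights that exceeds the target's norm. When the teacher's error is a two-layer network, we give dimension-free bounds: an exact trade-off between gain and worst-case harm, and an exponential collapse of the gain in $k$. These limits apply even when ordinary logistic regression recovers the target exactly.

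## 1 Introduction

In weak-to-strong generalization (Burns et al., 2023), a strong student is trained on the predictions of a weak teacher and ends up outperforming it. In the intended applications nobody can check the student against the truth. We therefore want guarantees that hold whatever the target is.

Charikar et al. (2024) gave such a guarantee for the squared loss. If the target is linear in the student's features, the student's gain over the teacher is at least its misfit to the teacher. Mulgund and Pabbaraju (2025) extended this to all Bregman divergences and convex classes. Logistic heads do not form a convex class, so they proposed minimizing the reverse KL divergence over mixtures of $k$ heads. For a regularized class with $c$ labels, they proved that every realizable target satisfies

$$\text{gain}\ \ge\ \text{misfit}-O(\sqrt{c/k}),$$

and they asked whether the error term can be tightened.

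Adding heads also lowers the misfit. We therefore ask how large the whole right-hand side can be made, by any analysis of any student. For accurate teachers, the answer is essentially zero.

The cause is that a logistic head is an average of steeper heads with shifted intercepts. Some of these are nearly constant, and their weight can be reassigned to arbitrary other heads. So the convex hull extends from the target in every direction, and it absorbs the teacher's error. No guarantee that is uniform over targets can improve on a teacher inside the hull. We prove three quantitative versions of this statement.

- **An exact trade-off.** Let the target's probabilities lie in $[\tau,1-\tau]$, and let the teacher's error be a two-layer network with total outer weight $\epsilon\le\tau$. Each unit that a student gains on the target costs it at least $\tau/\epsilon-1$ units on another realizable target. Both the threshold and the rate are optimal.
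- **Collapse in $k$.** For regularized heads and an error network of fixed width, the $k$-head recipe recovers an $e^{-\Omega(\min(k,1/\epsilon))}$ fraction of the teacher's excess loss. One head can recover nearly all of it.
- **Every error pattern.** On a finite support, the recipe with enough heads copies every sufficiently accurate teacher exactly. For general distributions, recovering a constant fraction of the excess loss $L$ forces an error term $\Omega(\sqrt L)$, which is much larger than $L$ itself.

These results are consistent with the theorems of Mulgund and Pabbaraju, and they leave room for certified gains when the teacher's errors are large or highly irregular. They show that the basic mechanism of the regression theorem, removing small nonlinear errors, has no target-uniform counterpart for logistic heads.

## 2 Related Work

The closest work is Mulgund and Pabbaraju (2025). Yao et al. (2025) independently proved the reverse KL inequality for convex classes. Xu et al. (2026) dropped convexity at the cost of a residual that depends on the target. These papers give sufficient conditions for a gain, whereas we bound what any student can guarantee. For the squared loss, Medvedev et al. (2025) proved a limit of a different kind: under their assumptions, the student's error is at best quadratic in the teacher's. Worst-case gain over a set of candidate targets is also studied for the squared loss in *Label-Free Consistency Correction* (2026).

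It is classical that a forecast in the convex hull of the possible truths cannot be uniformly improved (Topsøe, 1979; Predd et al., 2009). Our contribution concerns which teachers lie in or near that hull.

Mixtures of logistic heads are called mixed logit models in econometrics. Their global approximation power is studied by McFadden and Train (2000) and Chang et al. (2022), and their estimation by Li et al. (2026). The representation of a logit model as a mixture of steeper ones appears in Cardell (1997) and, for two classes, in Wang and Louis (2003). We also use Barron's (1992) variation norm, Baum's (1988) slab construction, and a Fourier argument in the style of Cybenko (1989).

## 3 Preliminaries

### 3.1 Weak-to-strong Generalization

Let $X\sim P_X$, and let $h:\mathcal X\to\mathbb R^d$ be the strong representation. Unless stated otherwise, $P_X$ has finite support $\mathcal X$. A *model* maps $\mathcal X$ to positive probability vectors on $c$ classes. For $c=2$ we identify it with the probability of one class. We write

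$$D(p,q)=\mathbb E\sum_y p_y\log\frac{p_y}{q_y},\qquad \chi^2(p,q)=\mathbb E\sum_y\frac{(p_y-q_y)^2}{q_y},$$

and recall that $D\le\chi^2$.

A *head* is a model $\mathrm{softmax}(Wh+b)$. For $c=2$ it has the form $\sigma(\langle\theta,h\rangle+b)$, where $\sigma$ is the sigmoid. Let $\mathcal F_\infty$ be the set of all heads. Let $\mathcal F_B$ be the set of heads with $\|W\|\le B$, for any fixed seminorm $\|\cdot\|$.

The strong class is a set $\mathcal F\subseteq\mathcal F_\infty$ containing the target $g$. The teacher is a model $w$, with excess loss $L=D(g,w)$. The student $f$ may be any model. The *$k$-head recipe* outputs a minimizer of $D(f,w)$ over $\mathrm{co}^k\mathcal F$, the set of convex combinations of $k$ members of $\mathcal F$.

### 3.2 Gain, Misfit and Harm

For a candidate target $q$, define

$$\mathrm{Gain}_q(f)=D(q,w)-D(q,f),\qquad \mathrm{Misfit}(f)=D(f,w),\qquad \mathrm{Harm}(f)=\sup_{q\in\mathcal F}\big(-\mathrm{Gain}_q(f)\big).$$

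The gain is the reduction in cross-entropy.

The student does not see the target, and misfit-gain theorems assume nothing about how the teacher relates to it. An inequality $\mathrm{Gain}_q\ge\mathrm{Misfit}-\mathrm{err}$ holds for all $q\in\mathcal F$ exactly when

$$\mathrm{err}\ \ge\ \mathrm{Misfit}(f)+\mathrm{Harm}(f).\tag{1}$$

So a lower bound on the harm is a lower bound on the error term. The largest gain that such an inequality can certify is $-\mathrm{Harm}(f)$.

**Fact 3.1.** *Every $q\in\overline{\mathrm{co}}\,\mathcal F$ satisfies $-\mathrm{Harm}(f)\le\mathrm{Gain}_q(f)\le D(q,w)$. If $g+\lambda(w-g)\in\overline{\mathrm{co}}\,\mathcal F$ for some $\lambda\ge1$, then*

$$\mathrm{Harm}(f)\ge D(w,f)\quad\text{and}\quad \mathrm{Harm}(f)\ge(\lambda-1)\,\mathrm{Gain}_g(f)+\lambda D(w,f).\tag{2}$$

*Proof.* The map $q\mapsto\mathrm{Gain}_q(f)=\mathbb E\langle q,\log f-\log w\rangle$ is affine, which gives the first claim. Its value at $w$ is $-D(w,f)$. For (2), evaluate it at $w$ and at $g+\lambda(w-g)$, which both lie in $\overline{\mathrm{co}}\,\mathcal F$. ∎

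The gain is affine in the target for every Bregman divergence, so (2) holds for all such losses.

### 3.3 Teachers That See More Than the Student

We assume that $w$ is a function of $h$. This is automatic if $h$ is injective.

Otherwise, put $\bar w=\mathrm{softmax}(\mathbb E[\log w\mid h])$. Conditioning on $h$ gives $D(q,w)=D(q,\bar w)+D(\bar w,w)$ for every model $q$ that is a function of $h$. Replacing $w$ by $\bar w$ therefore leaves the recipe unchanged and lowers all gains by the constant $D(\bar w,w)$. That constant can be gained without using linearity at all. Our results, applied to $\bar w$, bound what can be gained beyond it.

## 4 Main Results

We begin with binary classification and unregularized heads. The set $\{2p-1:p\in\mathcal F_\infty\}$ consists of the tanh units and is symmetric. Let $\|\cdot\|_V$ be the norm whose unit ball is its closed convex hull. This is Barron's variation norm. A tanh network of any width with outer weights $a_j$ has norm at most $\sum_j|a_j|$, and

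$$q\in\overline{\mathrm{co}}\,\mathcal F_\infty\iff\|2q-1\|_V\le1.$$

**Theorem 4.1 (Gain-Harm Inequality).** *Let $c=2$ and $\mathcal F=\mathcal F_\infty$. Suppose that:*

1. *(Realizability) $g\in\mathcal F$ and $\tau\le g\le1-\tau$.*
2. *(Accuracy) $\epsilon:=\|w-g\|_V$ lies in $(0,\tau]$.*

*Then every student $f\ne w$ has positive harm, and every student satisfies*

$$\mathrm{Harm}(f)\ \ge\ \Big(\frac\tau\epsilon-1\Big)\mathrm{Gain}_g(f)+\frac\tau\epsilon D(w,f).\tag{3}$$

*Proof.* Let $\ell$ be an affine function of $h$ that takes the values $t_1<\dots<t_M$ on $\mathcal X$. For any function $\varphi$, telescoping gives

$$\varphi(\ell)=\frac{\varphi(t_1)+\varphi(t_M)}2+\sum_{i<M}\frac{\varphi(t_{i+1})-\varphi(t_i)}2\,\mathrm{sign}\Big(\ell-\frac{t_i+t_{i+1}}2\Big).\tag{4}$$

These signs and the constant $1$ are limits of tanh units, so they have norm at most $1$. If $\varphi$ is monotone, the absolute values of the coefficients sum to $\max(|\varphi(t_1)|,|\varphi(t_M)|)$. Hence $\|2g-1\|_V\le1-2\tau$.

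For $q=g+(\tau/\epsilon)(w-g)$, the triangle inequality now gives $\|2q-1\|_V\le1$. Apply Fact 3.1 with $\lambda=\tau/\epsilon$. ∎

By (1), the error term exceeds the misfit for every student other than the teacher itself. The proof works for every Bregman loss, and for every link function that increases from $0$ to $1$. Section 5.1 shows that (3) can hold with equality and that the threshold $\tau$ cannot be raised. Appendix A.5 removes the intercept for normalized features.

Mulgund and Pabbaraju use finitely many heads and assume $\mathbb E\sup_{p\in\mathcal F}1/p_y<\infty$ for each class $y$. The next result shows that neither restriction prevents the collapse.

**Theorem 4.2 (Exponential Collapse).** *Let $c=2$, let $P_X$ be arbitrary, and let $g=\sigma(z)$ be a head with $\tau\le g\le1-\tau$. Let $m,n\ge1$ be integers. Suppose that:*

1. *(Accuracy) $w=g+\epsilon(2p-1)$, where $p\in\mathrm{co}^m\mathcal F$ and $0<\epsilon\le\min(\tau/2,\,1/(2n))$.*
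2. *(Slack) $\mathcal F$ contains $g$ and the heads $\sigma(2z+b)$ with $|b|\le2\log n$.*

*Then for $k\ge m+n$, every output $f_k$ of the $k$-head recipe satisfies*

$$\mathrm{Misfit}(f_k)\le\frac{3\epsilon^2}\tau e^{-4\tau n},\qquad \mathrm{Gain}_g(f_k)\le\frac{6\epsilon^2}\tau e^{-2\tau n}.$$

*Moreover, every student satisfies $-\mathrm{Harm}(f)\le(3\epsilon^2/\tau)\,e^{-4\tau n}$.*

*Proof sketch.* We find $n-1$ tanh units whose sum equals $n(2g-1)$ up to an error of $e^{-2\tau n}$. Substituting them for $n$ copies of the target frees one share of the mixture weight, which we give to $p$. The full proof is in Appendix A.1. ∎

Pinsker's inequality gives $L\ge2\epsilon^2\,\mathbb E(2p-1)^2$. So for fixed $g$ and $p$, the recipe recovers an $O(e^{-2\tau n})$ fraction of $L$, in any dimension. Taking $n=\lfloor1/(2\epsilon)\rfloor$ requires intercepts of size only $O(\log(1/\epsilon))$. No student can then certify a gain above $e^{-\Omega(1/\epsilon)}$, although $L=\Theta(\epsilon^2)$.

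We next allow any number of classes and any error pattern. We also require only that the bound on the weights exceed the target's norm.

**Theorem 4.3 (Exact Imitation).** *Let $c\ge2$, and let $g=\mathrm{softmax}(W^*h+b^*)$ with $\|W^*\|<B$. There are a finite set $\mathcal F_0\subset\mathcal F_B$ and a radius $r>0$ with the following property. If $\mathcal F\supseteq\mathcal F_0$ and $\epsilon:=\|w-g\|_\infty$ lies in $(0,r]$, then:*

1. *For $k>(c-1)|\mathcal X|$, the $k$-head recipe outputs $w$.*
2. *Every student satisfies (2) with $\lambda=r/\epsilon$.*

**Theorem 4.4 (Square-Root Lower Bound).** *Let $c\ge2$ and let $P_X$ be arbitrary. Suppose that:*

1. *(Realizability) $g=\mathrm{softmax}(W^*h+b^*)$, where $\|W^*\|<B$ and $\mathbb E[1/g_y]<\infty$ for all $y$.*
2. *(Error Pattern) $w=g+\epsilon v$, where $v$ is a fixed function of $h$, not almost surely zero, with $\sum_yv_y=0$ and $|v_y|\le g_y$.*

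*For every $\gamma\in(0,1]$ there are a finite set $\mathcal F_0\subset\mathcal F_B$ and constants $\kappa,\epsilon_0>0$ such that, whenever $\mathcal F\supseteq\mathcal F_0$ and $0<\epsilon\le\epsilon_0$:*

1. *For $k\ge|\mathcal F_0|$, every output of the $k$-head recipe gains less than $\gamma L$ on $g$.*
2. *Every student with $\mathrm{Gain}_g(f)\ge\gamma L$ has $\mathrm{Harm}(f)\ge\kappa\sqrt L$.*

*Proof sketch for both theorems.* We prove a maximum principle: a linear functional that is maximized over $\mathcal F_B$ at $g$ must be trivial. It follows that the directions pointing from $g$ into $\mathrm{co}\,\mathcal F_B$ are dense among all directions. On a finite support, this makes $g$ an interior point. In general, we approximate $v$ by one such direction and control the remainder. The full proofs are in Appendices A.2 and A.3. ∎

Since $\mathcal F_0$ is finite, both theorems apply with a sufficiently large finite bound on the intercepts. For bounded or Gaussian features, such classes satisfy the regularization assumption above when $\|\cdot\|$ is a norm.

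The strict inequality $\|W^*\|<B$ is needed. Let $h$ take the values $0$ and $1$. Binary heads with $|\theta|\le B$ satisfy $p(1)\le\sigma(\sigma^{-1}(p(0))+B)$. The right side is concave in $p(0)$, so mixtures satisfy the same inequality. A target with $\theta=B$ attains equality and lies on the boundary of the hull.

The errors in these theorems can be easy to remove. Ordinary logistic regression often removes them completely, and in doing so it matches the lower bound.

**Proposition 4.5.** *In the setting of Theorem 4.4, let $h$ be integrable, and suppose $\mathbb Ev=0$ and $\mathbb E[vh^\top]=0$.*

1. *The head that minimizes the cross-entropy on the teacher's labels is $g$. It has gain $L$ and harm $O(\sqrt L)$.*
2. *If $P_X$ has finite support, the $1$-head recipe has gain $(1-O(\epsilon))L$.*

On a finite support, the fraction of $L$ recovered by the recipe thus falls from $1-O(\epsilon)$ at $k=1$ to exactly $0$ for large $k$. In linear regression with the same error pattern, the student gains all of $L$ on every realizable target simultaneously.

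One way around the lower bound is to let the error term depend on the target. A single head then suffices.

**Proposition 4.6.** *Let $c=2$, and let the parameters $(\theta,b)$ of $\mathcal F$ range over a convex set. Let $f$ be an output of the $1$-head recipe, and put $\Delta=\|\sigma^{-1}(w)-\sigma^{-1}(f)\|_\infty$. Then every $q\in\mathcal F$ satisfies*

$$\mathrm{Gain}_q(f)\ \ge\ \mathrm{Misfit}(f)-\Delta\,D(f,q).$$

For $w=g+\epsilon v$, this error term is $O(\epsilon^3)$ at the true target and $O(\epsilon)$ at any fixed other target. Both propositions are proved in Appendix A.4.

## 5 Examples

### 5.1 Theorem 4.1 Is Exact

Let $h$ be uniform on $\{-1,0,1\}$, and write functions as triples. Put $a=(1,-1,1)$ and $J(q)=\langle a,q\rangle$. Heads are monotone in $h$, so $J$ takes values in $(0,1)$ on $\mathcal F_\infty$, with infimum $0$.

In particular $|J|\le1$ on tanh units, so $\|a\|_V\ge J(a)=3$. Equality follows from $a=(1,1,1)+(1,-1,-1)+(-1,-1,1)$.

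Take $g\equiv\tau\le1/2$ and $w=g-(\epsilon/3)a$, where $0<\epsilon<3\tau$. Then $\|w-g\|_V=\epsilon$. For $t>0$, let $f=\sigma(\sigma^{-1}(w)+ta)$. We have $\mathrm{Gain}_q(f)=\frac t3(J(q)-J(w))-D(w,f)$, so

$$\mathrm{Gain}_g(f)=\frac{t\epsilon}3-D(w,f),\qquad \mathrm{Harm}(f)=\frac{t(\tau-\epsilon)}3+D(w,f).$$

For $\epsilon\le\tau$, this is equality in (3). For $\epsilon>\tau$, the harm is negative for small $t$, because $D(w,f)=O(t^2)$.

### 5.2 Errors with Small Variation

**Smooth errors.** Suppose $\|h\|_2\le1$. By (4), $\|\cos(\langle\omega,h\rangle+\phi)\|_V\le1+\|\omega\|_2$. So Theorem 4.1 covers every error $\sum_ja_j\cos(\langle\omega_j,h\rangle+\phi_j)$ with $\sum_j|a_j|(1+\|\omega_j\|_2)\le\tau$.

**Arbitrary errors.** Suppose there are $N$ feature vectors, and every set of at most $d+1$ of them is affinely independent. As in Baum (1988), a thin slab isolates any set $S$ of at most $d$ of them. Thus $2\cdot\mathbf 1_S$ is a difference of two halfspace signs.

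Splitting the minority side of a sign vector into such sets shows that its norm is at most $N/d+3$. By convexity, Theorem 4.1 covers every teacher with

$$\|w-g\|_\infty\le\frac{\tau}{N/d+3}.$$

This radius is constant when $N=O(d)$.

**A three-unit error.** Let $h$ be bounded and have the same law as $-h$, and let $|\langle\omega,h\rangle|$ be nonconstant. Put

$$p_\pm=\sigma(1\pm\langle\omega,h\rangle),\qquad p=\tfrac14(p_++p_-)+\tfrac12(1-\mathbb Ep_+).$$

Then $2p-1$ is nonzero, even and centered, so it is orthogonal to all affine functions. For any target head, logistic regression on $w=g+\epsilon(2p-1)$ recovers $g$ exactly, by (8) below. Yet Theorem 4.2 applies with $m=3$.

### 5.3 An Inaccurate Teacher

The obstruction is not confined to small $L$. Let $h=-1,0,1$ with probabilities $\frac16,\frac23,\frac16$. For $0<t<\frac15$, set

$$g=\big(\tfrac15,\tfrac12,\tfrac45\big)=\sigma(h\log4),\qquad w=g+t\big(-1,\tfrac12,-1\big).$$

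The error is orthogonal to affine functions, so logistic regression again recovers $g$. Its gain $L$ tends to infinity as $t\to\frac15$. However, $w$ is monotone in $h$, so (4) gives $w\in\overline{\mathrm{co}}\,\mathcal F_\infty$. No student can certify any positive gain.

## 6 Conclusion and Future Work

Convexifying the class of logistic heads restores the Pythagorean inequality, but it also lets the student reproduce an accurate teacher's errors. Every guarantee that is uniform over realizable targets pays this price. To explain the removal of such errors, a theory must use an error term that depends on the target, or an assumption linking the teacher to the target.

Two questions remain. The constants in Theorems 4.3 and 4.4 depend on the instance and are not explicit. How do they scale with $c$ and with $B-\|W^*\|$? Also, we have not shown that the exponential rate in Theorem 4.2 is optimal. On a continuous feature distribution, can heads with several different slopes make the gain collapse faster?

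## References

- D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Royal Statistical Society B*, 1974.
- F. Bach. Self-concordant analysis for logistic regression. *Electronic J. Statistics*, 2010.
- A. R. Barron. Neural net approximation. *Yale Workshop on Adaptive and Learning Systems*, 1992.
- E. B. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
- N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 1997.
- H. Chang, Y. Narita and K. Saito. Approximating choice data by discrete choice models. arXiv:2205.01882, 2022.
- M. Charikar, C. Pabbaraju and K. Shiragur. Quantifying the gain in weak-to-strong generalization. *NeurIPS*, 2024.
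- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 1989.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 1971.
- *Label-Free Consistency Correction for Weak-to-Strong Generalization*. arXiv:2612.14482, 2026.
- M. Li, P. Zhang and X. Bing. Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445, 2026.
- D. McFadden and K. Train. Mixed MNL models for discrete response. *J. Applied Econometrics*, 2000.
- M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. *ICML*, 2025.
- A. Mulgund and C. Pabbaraju. Relating misfit to gain in weak-to-strong generalization beyond the squared loss. arXiv:2501.19105, 2025.
- J. Predd et al. Probabilistic coherence and proper scoring rules. *IEEE Trans. Information Theory*, 2009.
- F. Topsøe. Information-theoretical optimization techniques. *Kybernetika*, 1979.
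- Z. Wang and T. A. Louis. Matching conditional and marginal shapes in binary random intercept models using a bridge distribution function. *Biometrika*, 2003.
- G. Xu, W. Yao, Z. Wang and Y. Liu. Weak-to-strong generalization via Bregman bias–variance decomposition. *ICML*, 2026. arXiv:2505.24313.
- W. Yao, W. Yang, Z. Wang, Y. Lin and Y. Liu. Revisiting weak-to-strong generalization in theory and practice: Reverse KL vs. forward KL. arXiv:2502.11107, 2025.

## A Appendix

### A.1 Proof of Theorem 4.2

We first show that a small misfit forces a small gain.

**Lemma A.1.** $\mathrm{Gain}_g(f)\le2\sqrt{\chi^2(g,w)\,D(f,w)}$.

*Proof.* Use $\log x\le2(\sqrt x-1)$ and $\sum_yw_y(\sqrt{f_y/w_y}-1)\le0$ to get

$$\mathrm{Gain}_g(f)\le2\,\mathbb E\sum_yg_y\big(\sqrt{f_y/w_y}-1\big)\le2\,\mathbb E\sum_y\frac{g_y-w_y}{\sqrt{w_y}}\big(\sqrt{f_y}-\sqrt{w_y}\big).$$

Now apply Cauchy–Schwarz and the standard bound $\mathbb E\sum_y(\sqrt{f_y}-\sqrt{w_y})^2\le D(f,w)$. ∎

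The lemma also shows that an optimization error $\delta$ adds at most $2\sqrt{\delta\,\chi^2(g,w)}$ to our upper bounds on the recipe's gain.

The next identity comes from applying the trapezoidal rule to a Möbius map on the unit circle.

**Lemma A.2.** *For $1\le j<n$, let $b_j=2\log\cot\frac{\pi j}{2n}$. Then $|b_j|\le2\log n$. For every real $z$, with $s=2\sigma(z)-1$,*

$$\sum_{j=1}^{n-1}\big(2\sigma(2z+b_j)-1\big)=ns-R_n(s),\qquad R_n(s)=\frac{ns^{2n-1}}{1+s^2+\dots+s^{2n-2}},$$

*and $|R_n(s)|\le|s|^n$.*

*Proof.* The bound on $b_j$ follows from $b_{n-j}=-b_j$ and $\cot\frac\pi{2n}\le n$.

Put $\phi_j=\pi j/n$ and $M(\zeta)=(\zeta+s)/(1+s\zeta)$. We have $\tanh(b_j/2)=\cos\phi_j$ and $\tanh z=2s/(1+s^2)$. The addition formula for tanh gives

$$2\sigma(2z+b_j)-1=\tanh(z+b_j/2)=\frac{2s+(1+s^2)\cos\phi_j}{1+s^2+2s\cos\phi_j}=\mathrm{Re}\,M(e^{i\phi_j}).$$

Since $M(1)+M(-1)=0$ and $M(\bar\zeta)=\overline{M(\zeta)}$, the sum in the lemma is half the sum of $M$ over the $2n$-th roots of unity. Expand

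$$M(\zeta)=s+(1-s^2)\sum_{l\ge1}(-s)^{l-1}\zeta^l.$$

Only powers divisible by $2n$ survive the summation. The result is $ns-n(1-s^2)s^{2n-1}/(1-s^{2n})$, as claimed.

Finally, by the AM–GM inequality, the denominator of $R_n$ is at least $n|s|^{n-1}$. ∎

*Proof of Theorem 4.2.* Define

$$q=(1-2n\epsilon)\,g+2\epsilon\sum_{j=1}^{n-1}\sigma(2z+b_j)+2\epsilon\,p.$$

The coefficients are nonnegative and sum to $1$, so $q\in\mathrm{co}^{m+n}\mathcal F$. With $s=2g-1$, Lemma A.2 gives

$$2q-1=s+2\epsilon(2p-1)-2\epsilon R_n(s)=2w-1-2\epsilon R_n(s).$$

Since $|s|\le1-2\tau$, we obtain $|q-w|\le\epsilon e^{-2\tau n}$.

Also $|w-g|\le\epsilon\le\tau/2$, so $w(1-w)\ge\tau/3$. In the binary case $\chi^2(q,w)=\mathbb E[(q-w)^2/(w(1-w))]$. Hence

$$D(q,w)\le\frac{3\epsilon^2}\tau e^{-4\tau n},\qquad \chi^2(g,w)\le\frac{3\epsilon^2}\tau.$$

The misfit bound follows because $q$ is feasible for the recipe. The gain bound follows from Lemma A.1. For any student, $-\mathrm{Harm}(f)\le\mathrm{Gain}_q(f)\le D(q,w)$, because $q$ is a finite mixture of members of $\mathcal F$. ∎

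### A.2 A Maximum Principle for Heads

Here $P_X$ is arbitrary, $z=W^*h+b^*$, $g=\mathrm{softmax}(z)$, and $\|W^*\|<B$.

For each $\beta>1$ there is a positive random variable $S$ with $\mathbb Ee^{-tS}=\exp(-t^{1/\beta})$ for all $t\ge0$ (Feller, 1971, §XIII.6). This transform has infinite slope at $0$. So $S$ has infinite mean and unbounded support. We include a proof of the following known identity.

**Fact A.3 (Cardell, 1997).** *Let $S_1,\dots,S_c$ be independent copies of $S$, and put $g_S=\mathrm{softmax}\big((\beta z_y+\log S_y)_y\big)$. Then $g=\mathbb E_S\,g_S$.*

*Proof.* Fix the input. Let $T_y=E_y/(S_ye^{\beta z_y})$, where the $E_y$ are standard exponentials, independent of each other and of the $S_y$. Given the $S_y$, the index $\arg\min_yT_y$ has law $g_S$.

Unconditionally, the variables $T_y^{1/\beta}$ are independent, and $\Pr[T_y^{1/\beta}>t]=\exp(-te^{z_y})$. So the same index has law $g$. ∎

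**Lemma A.4 (Maximum Principle).** *Let $\phi$ be an integrable $\mathbb R^c$-valued function of $h$ with $\sum_y\phi_y=0$. Put $\Lambda(p)=\mathbb E\langle\phi,p\rangle$. If $\Lambda(p)\le\Lambda(g)$ for all $p\in\mathcal F_B$, then $\phi=0$ almost surely.*

*Proof.* **The maximum is zero.** Choose $\beta>1$ with $\beta\|W^*\|\le B$, so that every $g_S$ lies in $\mathcal F_B$. Then $\Lambda(g_S)\le\Lambda(g)$, while Fact A.3 gives $\mathbb E_S\Lambda(g_S)=\Lambda(g)$. Thus $\Lambda(g_S)=\Lambda(g)$ almost surely. By continuity, this holds for all positive $(S_1,\dots,S_c)$ in the support.

Let $S_y\to\infty$ within the support, keeping the other coordinates fixed. Then $g_S$ converges pointwise to the point mass on class $y$. Dominated convergence gives $\mathbb E\phi_y=\Lambda(g)$. Summing over $y$ shows that $\Lambda(g)=0$, and hence $\mathbb E\phi_y=0$ for every $y$.

**The functional vanishes on heads with small weights.** Let $W$ be close enough to $0$, and let $b$ be arbitrary. All $c$ cyclic relabelings of $\mathrm{softmax}(Wh+b)$ then lie in $\mathcal F_B$, so each has $\Lambda\le0$. They sum to the all-ones vector, on which $\Lambda$ vanishes. So each has $\Lambda=0$.

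**These heads determine $\phi$.** Fix $y\ne y'$. Let row $y$ of $W$ be a small vector $\theta$, and let the other rows be zero. Set $b_y=t$ and $b_{y'}=0$, and send the other intercepts to $-\infty$. Since $\mathbb E\phi_{y'}=0$, we obtain

$$\mathbb E\big[(\phi_y-\phi_{y'})\,\sigma(\langle\theta,h\rangle+t)\big]=0\qquad\text{for all }t\in\mathbb R.$$

Differentiate in $t$ and take the Fourier transform in $t$. The transform of $\sigma'$ is $\pi\omega/\sinh(\pi\omega)$, which never vanishes. Hence

$$\mathbb E\big[(\phi_y-\phi_{y'})\,e^{i\omega\langle\theta,h\rangle}\big]=0$$

for all real $\omega$ and all small $\theta$. The products $\omega\theta$ cover $\mathbb R^d$. By uniqueness of the Fourier transform of a finite signed measure, $\phi_y=\phi_{y'}$ almost surely. The coordinates sum to zero, so $\phi=0$. ∎

Now assume $\mathbb E[1/g_y]<\infty$ for all $y$. Let $\mathcal H$ be the Hilbert space of functions $u$ of $h$ with $\sum_yu_y=0$ and

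$$\|u\|_g^2:=\mathbb E\sum_y\frac{u_y^2}{g_y}<\infty.$$

It contains $p-g$ for every head $p$.

**Corollary A.5.** *The convex cone $K=\{t(p-g):t>0,\ p\in\mathrm{co}\,\mathcal F_B\}$ is dense in $\mathcal H$.*

*Proof.* Otherwise, separation gives a nonzero $u\in\mathcal H$ with $\mathbb E\sum_yu_y(p_y-g_y)/g_y\le0$ for all $p\in\mathcal F_B$. Put

$$\phi_y=\frac{u_y}{g_y}-\frac1c\sum_{y'}\frac{u_{y'}}{g_{y'}}.$$

This function is integrable by Cauchy–Schwarz, and it satisfies the hypotheses of Lemma A.4. So $\phi=0$, which means that $u$ is pointwise a scalar multiple of $g$. Since $\sum_yu_y=0$, we get $u=0$, a contradiction. ∎

### A.3 Proofs of Theorems 4.3 and 4.4

*Proof of Theorem 4.3.* The space $\mathcal H$ has dimension at most $(c-1)|\mathcal X|$. A dense convex subset of a finite-dimensional space is the whole space, so $K=\mathcal H$.

Fix a basis $(u_i)$ of $\mathcal H$. For small $\delta>0$, all the points $g\pm\delta u_i$ lie in $\mathrm{co}\,\mathcal F_B$. Let $\mathcal F_0$ consist of $g$ and the finitely many heads used to represent these points. For some $r>0$, the set $\mathrm{co}\,\mathcal F_0$ contains $g+u$ for every $u\in\mathcal H$ with $\|u\|_\infty\le r$.

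By Carathéodory's theorem, $w\in\mathrm{co}^k\mathcal F_0$ for $k>(c-1)|\mathcal X|$. It is then the unique minimizer of the misfit, which proves the first claim. The second claim is Fact 3.1, since $g+(r/\epsilon)(w-g)\in\mathrm{co}\,\mathcal F_0$. ∎

*Proof of Theorem 4.4.* Write $\nu=\|v\|_g\in(0,1]$, and let $\epsilon\le1/2$. Then $w_y\ge g_y/2$. With $x_y=\epsilon v_y/g_y$, we have $L=\mathbb E\sum_yg_y(x_y-\log(1+x_y))$. For $|x|\le1/2$ we have $x^2/3\le x-\log(1+x)\le x^2$, so

$$\epsilon^2\nu^2/3\ \le\ L\ \le\ \epsilon^2\nu^2.\tag{5}$$

Put $\eta=\gamma/96$. By Corollary A.5, there are $t>0$ and $p\in\mathrm{co}\,\mathcal F_B$ such that

$$\xi:=v-t(p-g)\quad\text{satisfies}\quad\|\xi\|_g\le\eta\nu.$$

Let $\mathcal F_0$ consist of $g$ and the heads that make up $p$. Let $\epsilon_0=\gamma/(72(1+t))$. For $\epsilon\le\epsilon_0$, the model $q=(1-\epsilon t)g+\epsilon tp$ lies in $\mathrm{co}\,\mathcal F_0$, and $w=q+\epsilon\xi$.

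**The recipe.** We have $D(q,w)\le\chi^2(q,w)\le2\epsilon^2\eta^2\nu^2$ and $\chi^2(g,w)\le2\epsilon^2\nu^2$. By Lemma A.1 and (5), the recipe gains at most $4\eta\epsilon^2\nu^2\le12\eta L<\gamma L$.

**An arbitrary student.** Suppose $\mathrm{Gain}_g(f)\ge\gamma L$, so that $D(g,f)\le L$. We may assume the harm is finite. Put $a=\log f-\log w$.

Each $\log w_y$ is integrable, and $D(g,f)$ and $D(p,f)$ are finite. So $g_y|a_y|$ and $p_y|a_y|$ are integrable, as are all the terms below. Since $w=q+\epsilon\xi$,

$$0\ \ge\ -D(w,f)=\mathbb E\langle w,a\rangle\ \ge\ (1-\epsilon t)\,\gamma L-\epsilon t\,\mathrm{Harm}(f)+\epsilon\,\mathbb E\langle\xi,a\rangle.\tag{6}$$

To bound the last term, write $-a=\log(w/g)-\ell$, where $\ell=\log(f/g)$. Since $|\log(w_y/g_y)|\le2\epsilon|v_y|/g_y$, Cauchy–Schwarz gives

$$\mathbb E\langle\xi,\log(w/g)\rangle\le2\eta\epsilon\nu^2.$$

For $\ell$ we use

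$$\mathbb E\sum_yg_y(e^{\ell_y}-1-\ell_y)=D(g,f)\le\epsilon^2\nu^2.$$

The function $e^x-1-x$ is at least $x^2/3$ for $x\ge-1$, and at least $|x|/3$ for $x<-1$. Split $-\mathbb E\langle\xi,\ell\rangle$ accordingly.

- The terms with $\ell_y\ge-1$ contribute at most $\|\xi\|_g\sqrt{3D(g,f)}\le2\eta\epsilon\nu^2$, by Cauchy–Schwarz.
- For the terms with $\ell_y<-1$, use $\xi_y=v_y+tg_y-tp_y\le(1+t)g_y$. They contribute at most $3(1+t)\epsilon^2\nu^2$.

Combining these bounds with (5) gives

$$-\epsilon\,\mathbb E\langle\xi,a\rangle\ \le\ \big(12\eta+9(1+t)\epsilon\big)L\ \le\ \gamma L/4.\tag{7}$$

Since $\epsilon t\le1/2$, inequalities (6) and (7) yield $\epsilon t\,\mathrm{Harm}(f)\ge\gamma L/4$. Finally, $\sqrt L\ge\epsilon\nu/\sqrt3$ by (5). So $\mathrm{Harm}(f)\ge\kappa\sqrt L$ with $\kappa=\gamma\nu/(7t)$. ∎

### A.4 Proofs for a Single Head

*Proof of Proposition 4.5.* For a head $f$, the vector $\log g-\log f$ is an affine function of $h$ plus a pointwise multiple of the all-ones vector. So whenever $w-g$ is orthogonal to affine functions,

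$$D(w,f)-D(w,g)-D(g,f)=\mathbb E\langle w-g,\log g-\log f\rangle=0.\tag{8}$$

Thus $g$ is the unique minimizer of $D(w,\cdot)$ among heads, and its gain is $L$. Since $\log(w_y/g_y)\le\epsilon$, its harm is at most $\epsilon$. By (5), this is at most $\sqrt{3L}/\nu$.

Now let the support be finite, and let $f$ be an output of the $1$-head recipe. Then $D(f,w)\le L=O(\epsilon^2)$, so Pinsker's inequality gives $\|f-w\|_\infty=O(\epsilon)$. Near an interior point of the simplex, the KL divergence is symmetric up to third-order terms. Hence (8) gives

$$D(g,f)=D(f,w)-D(g,w)+O(\epsilon^3)\le O(\epsilon^3).$$

By (5), the gain is $(1-O(\epsilon))L$. ∎

*Proof of Proposition 4.6.* Write $f=\sigma(z_f)$, $q=\sigma(z_q)$ and $u=\sigma^{-1}(w)-z_f$. Expanding the divergences gives

$$\mathrm{Misfit}(f)-\mathrm{Gain}_q(f)=\mathbb E[u(q-f)].$$

First-order optimality along the parameter segment from $f$ to $q$ gives $\mathbb E[u\,\sigma'(z_f)(z_q-z_f)]\le0$.

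We now use the self-concordance bound $|\sigma''|\le\sigma'$, as in Bach (2010). By Taylor's formula,

$$\big|q-f-\sigma'(z_f)(z_q-z_f)\big|\le\int_{z_f}^{z_q}(z_q-t)\,\sigma'(t)\,dt=f\log\frac fq+(1-f)\log\frac{1-f}{1-q}.$$

Multiplying by $|u|\le\Delta$, taking expectations and using the optimality condition gives $\mathbb E[u(q-f)]\le\Delta\,D(f,q)$. ∎

### A.5 Heads without an Intercept

Suppose $\|h\|_2=1$. Define $\mathcal F_\infty$ and $\|\cdot\|_V$ using only the heads $\sigma(\langle\theta,h\rangle)$. Then Theorem 4.1 holds for $g=\sigma(\langle\theta,h\rangle)$ with $\tau=\sigma(-\|\theta\|_2)$. It suffices to show $\|2g-1\|_V\le1-2\tau$, and we may assume $\theta\ne0$.

A standard logistic variable is distributed as $TZ$, where $Z$ is standard normal and $T>0$ is an independent scale (Andrews and Mallows, 1974). Let $G\sim N(0,I_d)$ be independent of $T$. The vector $\theta+TG$ has density $a\mapsto\rho(\|a-\theta\|_2)$ for some decreasing function $\rho$. For every unit vector $h$,

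$$2\sigma(\langle\theta,h\rangle)-1=\mathbb E\,\mathrm{sign}\langle\theta+TG,h\rangle=\int_{\langle a,\theta\rangle>0}\mathrm{sign}\langle a,h\rangle\,\big[\rho(\|a-\theta\|_2)-\rho(\|a+\theta\|_2)\big]\,da.$$

The bracket is nonnegative. Setting $h=\theta/\|\theta\|_2$ shows that its integral is $1-2\tau$. For almost every $a$, the function $\mathrm{sign}\langle a,h\rangle$ is a limit on $\mathcal X$ of tanh units without intercept. Hence $\|2g-1\|_V\le1-2\tau$. ∎
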